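# A Short Proof that Isolated Extreme Pareto Optima Are Strongly Proper in Linear Programs with Compact Image

Claude

*Autonomous unpublished manuscript*

**Abstract**—This note gives a short proof of the theorem of Balbás, Jiménez and Heras on strongly proper optima. Consider a multiobjective linear program whose feasible set has compact image. A Pareto optimum is strongly proper if its value is an extreme point of the image and the other extreme points have a closed convex hull. The proof consists of one separation, which yields the required transformation as a rank-one perturbation of the identity. The scalarization hypothesis of the original theorem is not needed.

**Keywords**—Multiobjective linear programming, Strongly proper optimum, Extreme point, Separation, Slackness conditions.

## 1. INTRODUCTION

The purpose of this note is to simplify the proof of the central result in the duality theory of Balbás, Jiménez and Heras [1].

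That theory concerns the *strongly proper optima*, the feasible points that minimize all the objectives at once after a positive, invertible, linear change of objectives. For these optima, complementary slackness works as in scalar programming [1, Theorem 6], and this follows in a few lines from the definitions. The substantial task is to show which Pareto optima are strongly proper. This is done in [1, Theorem 3], which we take as the main theorem. Its proof starts from a scalarizing functional, assumed to exist, and perturbs it twice. It controls the perturbations by estimates on convex combinations, and concludes through a criterion quoted from Balbás, Jiménez and Núñez [2].

The closest other results that we know are polyhedral. Przybylski, Gandibleux and Ehrgott [3] showed that a nondominated extreme point is optimal for a full-dimensional set of weights, from which the rows of a suitable transformation can be chosen. Bachtler [4, Theorem 3.16] has recently given a careful proof. It represents the upper image as a polyhedron, exposes the vertex by a strictly positive weight, and computes the dimension of the weight polytope. It assumes finitely many nondominated extreme points, whereas [1] does not. Martínez-Legaz [5] characterized the lexicographic minimum of a polyhedron through triangular matrices and the componentwise order.

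Two ideas used below come from the theory of proper efficiency. Enlarging the ordering cone is the basis of Henig's approach [6], and the expressions $y_i+\rho\sum_j y_j$ appear in Kaliszewski's modified Tchebycheff metric [7]. Our contribution is to separate the other extreme points from the *whole negative orthant* at the optimal value, where [1] separates them from that value alone, and then to add the separating functional to every objective. The proof needs only the separation theorem and Minkowski's theorem, both of which are also used in [1]. The two perturbations, the estimates and the criterion of [2] disappear, and no set of weights has to be studied. The scalarization hypothesis becomes a conclusion, as is classical for finite dimensional linear programs (see Isermann [8]).

The note is organized as follows. Section 2 contains the proof and its consequences. In Section 3 we recall, for completeness, how the slackness conditions follow. Section 4 applies the results to the example of [1].

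## 2. STRONGLY PROPER OPTIMA AND EXTREME POINTS

Let $X$ and $Z$ be Banach spaces with closed, convex, pointed ordering cones $X^+$ and $Z^+$. Given continuous linear mappings $f:X\to\mathbb R^p$ and $g:X\to Z$, and a point $z_0\in Z$, the primal program is

$$\min f(x),\quad\text{s.t. } x\in F=\{x\in X^+: g(x)\le z_0\}. \tag{P}$$

The order of $\mathbb R^p$ is componentwise, and $u>v$ means $u\ge v$ and $u\ne v$. A point $x_0\in F$ is a *Pareto optimum* if no $x\in F$ satisfies $f(x_0)>f(x)$. A linear mapping $T$ is *positive* if $u>0$ implies $Tu>0$. If $T:\mathbb R^p\to\mathbb R^p$ is linear, positive and bijective, and $Tf(x)\ge Tf(x_0)$ for all $x\in F$, then $x_0$ is a *strongly proper $T$-optimum*. It is a *strongly proper optimum* if this holds for some $T$.

The main proof uses two textbook facts about $\mathbb R^p$.

* *Minkowski's theorem* [9, Corollary 18.5.1]. A compact convex set is the convex hull of its extreme points.
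* *The separation theorem* [9, Theorem 11.1 and Corollary 11.4.2]. If $C$ and $N$ are disjoint nonempty convex sets, with $C$ compact and $N$ closed, then some vector $v$ satisfies $\sup_{u\in N}v\cdot u<\min_{y\in C}v\cdot y$.

Write $\mathbf 1=(1,\dots,1)$. For $w\ge0$ in $\mathbb R^p$, define

$$T_w\,y=y+(w\cdot y)\,\mathbf 1 .$$

This mapping is positive, because $T_wu\ge u$ when $u\ge0$. It is bijective, because $\det T_w=1+w\cdot\mathbf 1>0$. Clearly,

$$w\cdot y\ge\|y\|_\infty\quad\Longrightarrow\quad T_w\,y\ge0. \tag{1}$$

**THEOREM 1.** *Assume that $f(F)$ is compact. Let $x_0$ be a Pareto optimum of (P) such that $f(x_0)$ is an extreme point of $f(F)$ and the convex hull of the other extreme points is closed. Then $x_0$ is a strongly proper $T_w$-optimum for some $w\ge0$.*

PROOF. Put $K=f(F)-f(x_0)$, and let $C$ be the convex hull of the nonzero extreme points of $K$. By hypothesis $C$ is compact, and by Minkowski's theorem $K=\operatorname{conv}(C\cup\{0\})$. It therefore suffices to find $w\ge0$ such that $T_wy\ge0$ for all $y\in C$. We may suppose that $C$ is nonempty.

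Since $0$ is an extreme point of $K$, we have $C\subset K\setminus\{0\}$. Since $x_0$ is a Pareto optimum, it follows that $C$ does not meet the orthant $\{u:u\le0\}$. Hence there is a vector $v$ with

$$\sup_{u\le0}\,v\cdot u<\min_{y\in C}\,v\cdot y .$$

The supremum is finite, so $v\ge0$ and the supremum is $0$. Thus the minimum is positive. As $C$ is bounded, a large positive multiple $w$ of $v$ satisfies $w\cdot y\ge\|y\|_\infty$ for all $y\in C$, and (1) completes the proof. ∎

Theorem 3 of [1] has the same hypotheses, together with the requirement that $x_0$ minimize $\alpha f$ on $F$ for some positive linear functional $\alpha$. It is therefore contained in Theorem 1. The additional requirement holds automatically: summing the coordinates of $T_wf(x)\ge T_wf(x_0)$ shows that we may take $\alpha=\mathbf 1+pw$.

The closedness hypothesis implies that $f(x_0)$ is isolated among the extreme points. This weaker condition is already enough, and so we also obtain [1, Theorem 4] without its scalarization hypothesis. Here we use the fact that the convex hull of a compact subset of $\mathbb R^p$ is compact [9, Theorem 17.2].

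**THEOREM 2.** *Assume that $f(F)$ is compact.*

(a) *A Pareto optimum whose value is an isolated point of the set of extreme points of $f(F)$ is strongly proper.*

(b) *Suppose that every extreme point of $f(F)$ which is the value of a Pareto optimum is isolated in this sense. Then the value of every Pareto optimum is a convex combination of values of strongly proper optima.*

PROOF. (a) Define $K$ as before. The closure of its set of nonzero extreme points is a compact subset of the convex set $K\setminus\{0\}$. Let $C$ be the convex hull of this closure. Then $C$ is compact, $C\subset K\setminus\{0\}$ and $K=\operatorname{conv}(C\cup\{0\})$. The proof of Theorem 1 uses nothing else about the convex set $C$.

(b) Given a Pareto optimum $x_0$, write $f(x_0)=\sum_i t_if(x_i)$ as a convex combination of extreme points, with $x_i\in F$ and $t_i>0$. If $f(x_j)>f(x')$ for some $x'\in F$, then $t_jx'+\sum_{i\ne j}t_ix_i$ is a feasible point that dominates $x_0$. Hence every $x_j$ is a Pareto optimum, and (a) applies to it. ∎

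The next result shows that the special form of $T_w$ is never a restriction.

**THEOREM 3.** *For every positive linear bijection $T$ of $\mathbb R^p$ there is $w\ge0$ such that $Ty\ge0$ implies $T_wy\ge0$. In particular, every strongly proper optimum is a strongly proper $T_w$-optimum for some $w\ge0$.*

PROOF. Since $T$ is bijective, there is $c>0$ with $\|y\|_\infty\le c\|Ty\|_1$ for all $y$. The matrix of $T$ is nonnegative, so $w=c\,T^{\mathsf T}\mathbf 1\ge0$. If $Ty\ge0$, then $w\cdot y=c\|Ty\|_1\ge\|y\|_\infty$, and (1) applies. ∎

## 3. DUALITY AND SLACKNESS CONDITIONS

For bijective transformations, the dual program of [1] is

$$\max\,-G(z_0),\quad\text{s.t. } TGg+Tf\ge0 \text{ on } X^+,\quad TG\ge0\text{ on } Z^+. \tag{D}$$

Its variables are a positive linear bijection $T$ of $\mathbb R^p$ and a continuous linear mapping $G:Z\to\mathbb R^p$. Feasible points $x$ and $(T,G)$ are called *associated solutions* when $f(x)=-G(z_0)$.

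The following statement is [1, Theorem 6]. We write its proof as the usual duality gap identity of linear programming, and claim no novelty for it.

**THEOREM 4.** *Feasible points $x$ of (P) and $(T,G)$ of (D) are associated solutions if and only if*

$$TG(g(x)-z_0)=0\qquad\text{and}\qquad(TGg+Tf)(x)=0 .$$

PROOF. In the identity

$$T\big(f(x)+G(z_0)\big)=TG\big(z_0-g(x)\big)+(TGg+Tf)(x),$$

both terms on the right are nonnegative by feasibility. Since $T$ is injective, $f(x)+G(z_0)$ vanishes exactly when both of them do. ∎

By Theorem 3, if $(T,G)$ is feasible for (D), then so is $(T_w,G)$ for some $w\ge0$. The matrix variable $T$ can thus be replaced by the vector variable $w$ without losing any feasible $G$, and the invertibility constraint is then automatic.

## 4. AN EXAMPLE

We return to the program solved in [1, Section 5]. It has infinitely many extreme Pareto values, and it shows that the closedness hypothesis cannot simply be deleted from Theorem 1.

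Let $l_2(\mu)$ be the space of sequences that are square summable with weights $\mu(n)=e^{-n}$, $n\ge1$. For $u,v\in l_2(\mu)$, consider

$$\min f(u,v)=-\Big(\sum_{n\ge1}u_ne^{-n},\ \sum_{n\ge1}\frac{v_n}{n}e^{-n}\Big),\quad\text{s.t. } u_n,v_n\ge0,\quad u_n+v_n\le n .$$

For $m=0,1,2,\dots,\infty$, let $x^m$ be the point with $(u_n,v_n)=(0,n)$ for $n\le m$ and $(u_n,v_n)=(n,0)$ for $n>m$.

Minimizing $(a,b)\cdot f$ amounts to maximizing $au_n+(b/n)v_n$ separately for each $n$. Comparing the numbers $0$, $a$ and $b/n$, we find that the minimum is attained

* at the origin, if $a\le0$ and $b\le0$;
* at $x^0$, if $b\le0<a$;
* at $x^m$, if $a>0$ and $m\le b/a\le m+1$;
* at $x^\infty$, if $a\le0<b$.

The points $f(x^m)$ are distinct and converge to $f(x^\infty)$. Hence $S=\{0\}\cup\{f(x^m):0\le m\le\infty\}$ is compact, and so is its convex hull. Every linear functional attains its minimum over $f(F)$ on $S$, so $f(F)=\operatorname{conv}S$ by separation. The weights $(-1,-1)$, $(1,m+\frac12)$ and $(0,1)$ have the origin, $x^m$ and $x^\infty$, respectively, as their unique minimizers. Consequently, $S$ is the set of extreme points of $f(F)$, and every $x^m$, including $x^\infty$, is a Pareto optimum.

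For finite $m$, the set $S\setminus\{f(x^m)\}$ is compact, so Theorem 1 applies to $x^m$. Explicitly, $w=(m+1,\ m(m+2))$ gives

$$T_w=\begin{pmatrix}m+2&m(m+2)\\ m+1&(m+1)^2\end{pmatrix}.$$

The rows are positive multiples of $(1,m)$ and $(1,m+1)$, and $x^m$ is optimal for both weights.

On the other hand, if $x^\infty$ minimizes $(a,b)\cdot f$ with $a,b\ge0$, then $a\le b/n$ for all $n$, and so $a=0$. Any nonnegative matrix $T$ with $Tf(x)\ge Tf(x^\infty)$ on $F$ therefore has a zero first column. Thus $x^\infty$ is not strongly proper, although it is a Pareto optimum whose value is an extreme point of the compact set $f(F)$.

## REFERENCES

1. A. Balbás, P. Jiménez and A. Heras, Duality theory and slackness conditions in multiobjective linear programming, *Computers and Mathematics with Applications* **37** (4–5), 101–109 (1999).
2. A. Balbás, P. Jiménez and C. Núñez, Strongly proper optimums and maximal optimization in multiobjective programming, *Revista de la Real Academia de Ciencias Exactas, Físicas y Naturales de Madrid* **86**, 289–295 (1992); cited as reported in [1].
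3. A. Przybylski, X. Gandibleux and M. Ehrgott, A recursive algorithm for finding all nondominated extreme points in the outcome set of a multiobjective integer programme, *INFORMS Journal on Computing* **22**, 371–386 (2010).
4. O. Bachtler, Folklore in multi-objective optimisation, arXiv:2601.15499 (2026).
5. J.E. Martínez-Legaz, Characterizations of efficient solutions under polyhedrality assumptions, *Zeitschrift für Operations Research* **35**, 221–230 (1991).
6. M.I. Henig, Proper efficiency with respect to cones, *Journal of Optimization Theory and Applications* **36**, 387–407 (1982).
7. I. Kaliszewski, A modified weighted Tchebycheff metric for multiple objective programming, *Computers and Operations Research* **14**, 315–323 (1987).
8. H. Isermann, Proper efficiency and the linear vector maximum problem, *Operations Research* **22**, 189–191 (1974).
9. R.T. Rockafellar, *Convex Analysis*, Princeton University Press, (1970).
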